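# Distributed Load Balancing: A Short Proof via Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit fractional load balancing on a bipartite graph of unit-load sources and workers, under a symmetric, non-decreasing, convex objective. Ahmadian, Liu, Peng and Zadimoghaddam (ITCS 2021) showed that a solution that is optimal up to scaling the loads by $1+\epsilon$ can be computed in $O(\log n\log^2 d/\epsilon^3)$ distributed rounds. Here the number of nodes $n$ and the maximum degree $d$ are known to the nodes. We give a short, self-contained proof of this theorem. Our algorithm repeats a single Sinkhorn-type update, which converges because it is monotone and homogeneous of degree less than one. Near-optimality follows from one application of Jensen's inequality at each source. When $1/\epsilon$ is at most polynomial in $n$, the round bound improves to $O(\epsilon^{-2}\log n\log d\cdot\log(2\log d/\epsilon))$. The same optimality argument also gives a short analysis of the original algorithm.

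**Keywords and phrases** Load balancing, Distributed algorithms, Matrix scaling

## 1 Introduction

A large online service stores each piece of data on several machines, and must decide how to divide the requests for that data among them. The cost of a machine typically rises steeply as it nears saturation, so the quality of a division is naturally measured by a convex function of the machine loads. The system may also be too large for one coordinator, in which case the division has to be found by local communication.

The standard model is a bipartite graph of sources and workers. Each source splits one unit of load among the adjacent workers, and the aim is to minimize a function $\Phi$ of the workers' total loads. The same graph is the communication network. In the CONGEST model, a round allows $O(\log n)$ bits to be sent along each edge.

Ahmadian, Liu, Peng and Zadimoghaddam [2] were the first to solve this problem to accuracy $1+\epsilon$ for general convex objectives in polylogarithmically many rounds. Their algorithm has two nested loops and permanently freezes the capacities of overloaded workers. Their analysis builds a nested family of cuts by induction and a pigeonhole argument, and then compares two auxiliary load sequences derived from these cuts. We prove their main theorem with one loop and three short lemmas, and we construct no cuts.

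▶ **Theorem 1** (Informal). *Suppose that sources have unit load and that the nodes know $n$, $d$ and $\epsilon\in(0,1)$. In $O(\log n\log^2 d/\epsilon^3)$ CONGEST rounds, a deterministic algorithm finds an allocation that is optimal, up to scaling the loads by $1+\epsilon$, for every symmetric, non-decreasing, convex objective at once. If $1/\epsilon\le n^{O(1)}$, it takes $O(\epsilon^{-2}\log n\log d\cdot\log(2\log d/\epsilon))$ rounds.*

The approximation guarantee is that of [2, Theorem 5], but the algorithm is different. In Section 5 we show that our certificate of optimality applies to their algorithm as well, so the simplification does not depend on changing the algorithm.

For the maximum load alone, [2] has a separate algorithm with a bound of $O(\log n\log d/\epsilon^2)$ rounds. We do not reprove that result. Our second bound exceeds it by the factor $\log(2\log d/\epsilon)$, but covers all objectives.

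### 1.1 Related work

The closest work is [2], and we know of no other proof of its main theorem. Proportional allocation, in which each source splits its load according to weights on the workers, comes from Agrawal, Mirrokni and Zadimoghaddam [1]. From [2] we take capacities that decrease from $d$, the use of majorization, and the idea that a large gap between weights certifies optimality. Recently, Bernstein, Gupta and Wang [3] obtained polylogarithmic round bounds for unrelated machines. Their objective is the maximum load, and their method builds on Young's algorithm for mixed packing and covering [9].

Our update rule is known in optimal transport. It is a case of the scaling algorithm for unbalanced transport of Chizat, Peyré, Schmitzer and Vialard [4], and the proof of Lemma 4 is their contraction argument in the Thompson metric. Cohen and Panigrahi [6] used Sinkhorn scaling to obtain proportional weights for online allocation.

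Hajek [7] showed that an allocation is optimal for separable convex costs when each source uses only its least loaded neighbors. Christiansen, van der Hoog and Rotenberg [5] proved an approximate statement of this kind for graph orientations, with relative slack of order $\epsilon^2/\log n$. Our weights enforce a soft version of that condition. Replacing sets by smooth prices is familiar from multiplicative weights methods such as [9], and Lemma 5 is a classical fact about weak majorization [8]. Our contribution is the certificate in Lemma 6 and its combination with the contraction.

### 1.2 Technical Overview

We would like each worker's weight to be $L_w^{-p}$, where $L_w$ is its load and $p$ is large, so that sources strongly prefer lightly loaded workers. This requirement is circular, because the loads depend on the weights. Each worker therefore keeps a capacity $C_w$, uses the weight $C_w^{-p}$, and moves $\log C_w$ a fraction $1/(p+1)$ of the way toward $\log L_w$. With exactly this step size, the new capacities are a monotone function of the old ones, homogeneous of degree $p/(p+1)$. Capacities and loads then approach each other geometrically.

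For optimality, it suffices to bound the total load in excess of each threshold $\tau$. We give price $1$ to the workers above the threshold, and let the price of the others decay as a small power of their weight. Under these prices, every source pays almost the minimum possible, and workers noticeably below the threshold have negligible price. These two facts give the bound. Each threshold is treated on its own, so no hierarchy is needed.

## 2 Preliminary

Let $G=(S,W,E)$ be a bipartite graph with sources $S$, workers $W$, $n$ nodes and maximum degree $d$. Write $N_s$ and $N_w$ for the neighborhoods of a source $s$ and a worker $w$. An *allocation* consists of numbers $x_{s,w}\ge0$ on the edges with $\sum_{w\in N_s}x_{s,w}=1$ for every $s$. Its *loads* are $L_w=\sum_{s\in N_w}x_{s,w}$. A vector is *feasible* if it is the load vector of an allocation.

An *objective* is a function $\Phi:\mathbb R^W\to\mathbb R$ that is convex, symmetric, and non-decreasing in each variable.

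▶ **Definition 2** ([2]). *A feasible vector $L$ is an $\epsilon$-approximate solution if $\Phi(L)\le\Phi((1+\epsilon)L^*)$ for every feasible $L^*$.*

For the maximum load and other $\ell_q$ norms of the loads, this is a $(1+\epsilon)$-approximation in value.

Every source must have a neighbor, and isolated workers can be discarded. If $d=1$ the allocation is forced, so we assume $d\ge2$. As in [2], the nodes know $n$, $d$ and $\epsilon\in(0,1)$. Logarithms are to base $2$, inequalities between vectors are coordinatewise, and $z_+=\max(z,0)$. We set

$$\lambda=1+\epsilon,\qquad \eta=\frac{\epsilon}{\log d}<1,\qquad p=\left\lceil\frac{\log(n/\epsilon)\log d}{\epsilon^2}\right\rceil .$$

Since $2^\epsilon\le\lambda$, these parameters satisfy

$$d^{\eta}\le\lambda\qquad\text{and}\qquad\lambda^{-p\eta}\le\epsilon/n. \tag{1}$$

Given positive weights $(a_w)_{w\in W}$, their *proportional allocation* is $x_{s,w}=a_w/\sum_{v\in N_s}a_v$.

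## 3 Algorithm

The algorithm does not use $\Phi$. Its only state is one capacity per worker.

**Algorithm 1** LOAD BALANCING BY CONTRACTION.

1. Set $C_w=d$ for all $w\in W$.
2. Repeat $T=\lceil(p+1)\log(2\log d/\epsilon)\rceil$ times:
   - each worker $w$ sends $a_w=C_w^{-p}$ to its neighbors;
   - each source $s$ replies with $Z_s=\sum_{w\in N_s}a_w$;
   - each worker $w$ sets $C_w\leftarrow\big(\sum_{s\in N_w}1/Z_s\big)^{1/(p+1)}$.
3. Return the proportional allocation for the weights $a_w=C_w^{-p}$.

Under the current weights, worker $w$ has load $L_w=C_w^{-p}\sum_{s\in N_w}1/Z_s$. The update can therefore be written as

$$C_w\leftarrow C_w\cdot(L_w/C_w)^{1/(p+1)}. \tag{2}$$

## 4 Analysis

The following is the formal version of Theorem 1, after dividing $\epsilon$ by a constant. We first analyze convergence (Section 4.1), then reduce the problem to thresholds (Section 4.2), and finally give the certificate (Section 4.3).

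▶ **Theorem 3.** *Let $0<\epsilon<1$. Algorithm 1, with messages rounded as in Lemma 7, returns an allocation whose loads are an $O(\epsilon)$-approximate solution for every objective $\Phi$. It runs in $O(\log n\log^2d/\epsilon^3)$ CONGEST rounds. If $1/\epsilon\le n^{O(1)}$, it runs in $O(\epsilon^{-2}\log n\log d\cdot\log(2\log d/\epsilon))$ rounds.*

### 4.1 Basic Observations

Until Lemma 7, messages are exact.

▶ **Lemma 4.** *The final capacities $C$ and loads $L$ satisfy $L\le C\le\lambda L$.*

**Proof.** Let $C^{(t)}$ be the capacities after $t$ iterations and $L^{(t)}$ the corresponding loads. Then $C^{(t+1)}=F(C^{(t)})$, where

$$F(C)_w=\Bigg(\sum_{s\in N_w}\frac1{\sum_{v\in N_s}C_v^{-p}}\Bigg)^{1/(p+1)}.$$

The map $F$ is non-decreasing in every coordinate. It also satisfies $F(cC)=c^\theta F(C)$ for $c>0$, where $\theta=p/(p+1)$.

Initially all weights are equal, so $1/d\le L^{(0)}_w\le d=C^{(0)}_w$. By (2), the inequalities

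$$C^{(t+1)}\le C^{(t)}\le d^{\,2\theta^t/(p+1)}\,C^{(t+1)}$$

hold for $t=0$. Applying $F$ to them turns $t$ into $t+1$, so they hold for all $t$. By (2) again, they say that $L^{(t)}\le C^{(t)}\le d^{\,2\theta^t}L^{(t)}$. Finally, $\theta^T\le2^{-T/(p+1)}\le\epsilon/(2\log d)$, so $d^{\,2\theta^T}\le2^\epsilon\le\lambda$. ◀

### 4.2 Majorization

The next lemma is standard [8]. We include its proof for completeness.

▶ **Lemma 5.** *Let $u,v\in\mathbb R^m_{\ge0}$ satisfy $\sum_i(u_i-\tau)_+\le\sum_i(v_i-\tau)_+$ for all $\tau>0$. Then $\Phi(u)\le\Phi(v)$ for every objective $\Phi$ on $\mathbb R^m$.*

**Proof.** Let $g$ be a subgradient of $\Phi$ at $u$. Since $\Phi$ is non-decreasing, $g\ge0$. Number the coordinates so that $g_1\ge\dots\ge g_m$, and put $g_{m+1}=0$. By symmetry we may rearrange $v$ so that $v_1\ge\dots\ge v_m$. The hypothesis extends to $\tau=0$ by continuity, and for $\tau=v_k$ it gives

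$$\sum_{i\le k}(u_i-\tau)\le\sum_i(u_i-\tau)_+\le\sum_i(v_i-\tau)_+=\sum_{i\le k}(v_i-\tau).$$

Hence

$$\Phi(v)-\Phi(u)\ge\sum_ig_i(v_i-u_i)=\sum_k(g_k-g_{k+1})\sum_{i\le k}(v_i-u_i)\ge0.\qquad◀$$

### 4.3 Main Proof

The certificate applies to any proportional allocation. In the proof of Theorem 3, the vector $u$ will be the vector of capacities.

▶ **Lemma 6.** *Let $L$ be the loads of the proportional allocation for positive weights $a$. Let $u\in\mathbb R^W$ and $\tau,M>0$. Suppose that for every worker $w$:*

- *(i) if $u_w>\tau$, then $a_w\le M$;*
- *(ii) if $a_w\le\lambda^pM$, then $\lambda^2L_w\ge\max(u_w,\tau)$.*

*Then every feasible $L^*$ satisfies*

$$\sum_w(u_w-\tau)_+\le\sum_w(\lambda^4L^*_w-\tau)_+. \tag{3}$$

**Proof.** We may assume that some $u_w$ exceeds $\tau$. Give worker $w$ the price

$$y_w=\min(1,\,M/a_w)^\eta .$$

Let $x$ be the proportional allocation, and let $x^*$ be an allocation with loads $L^*$. Fix a source $s$, and let $v$ be its neighbor of largest weight, which is also a cheapest neighbor. For $w\in N_s$ we have $y_w/y_v\le(a_v/a_w)^\eta\le(1/x_{s,w})^\eta$. Jensen's inequality for the concave function $z^\eta$, together with (1), gives

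$$\sum_{w\in N_s}x_{s,w}y_w\le y_v\sum_{w\in N_s}x_{s,w}\Big(\frac1{x_{s,w}}\Big)^\eta\le y_v|N_s|^\eta\le\lambda\sum_{w\in N_s}x^*_{s,w}y_w .$$

Summing over the sources yields $\sum_wy_wL_w\le\lambda\sum_wy_wL^*_w$. As $0\le y_w\le1$, it follows that

$$\sum_wy_w(\lambda^3L_w-\tau)\le\sum_wy_w(\lambda^4L^*_w-\tau)\le\sum_w(\lambda^4L^*_w-\tau)_+. \tag{4}$$

We now bound each term on the left of (4) from below.

- If $u_w>\tau$, then $y_w=1$ by (i). By (ii), the term is at least $\lambda u_w-\tau\ge(u_w-\tau)+\epsilon\tau$.
- If $u_w\le\tau$ and $a_w\le\lambda^pM$, the term is non-negative by (ii).
- If $u_w\le\tau$ and $a_w>\lambda^pM$, then $y_w\le\epsilon/n$ by (1), so the term is at least $-\epsilon\tau/n$.

The first case occurs at least once, and its surplus $\epsilon\tau$ covers all terms of the third kind. So the left side of (4) is at least $\sum_w(u_w-\tau)_+$. ◀

It remains to fit the messages into the model. The routine proof is in Appendix A.

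▶ **Lemma 7.** *Round each message of Algorithm 1 down to an integer power of $2^\rho$, where $\rho=\epsilon/(4p+2)$, and send only the exponent. Then messages have $O(\log\log n+\log(1/\epsilon))$ bits, the output is an allocation, and each load is at most $\lambda$ times its value in the exact run.*

**Proof of Theorem 3.** Let $C$ and $L$ be the final capacities and loads of the exact run, so that $a_w=C_w^{-p}$. For any $\tau>0$, we apply Lemma 6 with $u=C$ and $M=\tau^{-p}$. Condition (i) is immediate. For (ii), $a_w\le\lambda^pM$ means $\lambda C_w\ge\tau$, and Lemma 4 then gives $\lambda^2L_w\ge\lambda C_w\ge\max(C_w,\tau)$.

Thus (3) holds for all $\tau>0$. The loads $\tilde L$ of the rounded run satisfy $\tilde L\le\lambda L\le\lambda C$. Lemma 5, applied to the objective $z\mapsto\Phi(\lambda z)$, shows that for every feasible $L^*$,

$$\Phi(\tilde L)\le\Phi(\lambda C)\le\Phi(\lambda^5L^*)\le\Phi\big((1+31\epsilon)L^*\big).$$

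Each edge carries $O(T)$ messages, where

$$T=O\big(\epsilon^{-2}\log(n/\epsilon)\log d\cdot\log(2\log d/\epsilon)\big).$$

If $1/\epsilon\le n^{O(1)}$, each message takes $O(1)$ rounds, which gives the second bound. For general $\epsilon$, put $\ell=\log(2/\epsilon)$. Then $T=O(\epsilon^{-2}\ell^2\log n\log^2d)$, and each message takes $O(\ell)$ rounds. Since $\ell^3=O(1/\epsilon)$, the first bound follows. ◀

## 5 A short analysis of the original algorithm

This section is not needed for Theorem 3. It shows that Lemma 6 can also replace the hierarchy of cuts in the analysis of [2, Algorithm 1]. As in [2], we use exact arithmetic.

That algorithm starts with $a_w=1$, $C_w=d$ and all workers *unfixed*. It runs $A$ epochs of $B$ steps each, where

$$A=\lceil2\log(d/\epsilon)/\epsilon\rceil,\qquad B=\lceil100\log(n/\epsilon)\log(d/\epsilon)/\epsilon^2\rceil\ge p.$$

Throughout, $L$ denotes the loads of the proportional allocation for the current weights. In a step, each worker divides $a_w$ by $\lambda$ if $L_w>C_w$, and multiplies it by $\lambda$ if $L_w<C_w$. At the end of an epoch, each unfixed worker with $L_w<(1+10\epsilon)C_w$ divides $C_w$ by $\lambda$, and the other unfixed workers become *fixed*. The output is the final proportional allocation.

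▶ **Theorem 8** ([2]). *For $0<\epsilon<1$ and every objective $\Phi$, after its $AB$ steps this algorithm returns an $O(\epsilon)$-approximate solution.*

**Proof.** A step changes each load by a factor between $\lambda^{-2}$ and $\lambda^2$. A worker that lowers its weight cannot gain load, and one that raises its weight cannot lose load. Hence a step preserves the inequality $L_w\ge C_w/\lambda^2$, and it preserves $L_w\le cC_w$ for any $c\ge\lambda^2$. Put $\kappa=\lambda(1+10\epsilon)$. We obtain three invariants, all observed in [2].

- **(a)** $L_w\le\kappa C_w$ at all times. This holds initially, and $C_w$ is lowered only when $L_w<(1+10\epsilon)C_w$.
- **(b)** A worker that becomes fixed at the end of an epoch lowered its weight in all $B$ steps of that epoch. Otherwise it had $L_w\le C_w$ at some step, and so ended the epoch with $L_w\le\lambda^2C_w<(1+10\epsilon)C_w$.
- **(c)** Once a worker fails to raise its weight in some step, $L_w\ge C_w/\lambda^2$ holds from then on. Indeed, $L_w\ge C_w$ at that step, and capacities never increase.

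Let $u$ be the output load vector divided by $\kappa$. By (a), $u_w$ is at most the final capacity of $w$. If (3) holds for all $\tau>0$, then Lemma 5 gives $\Phi(\kappa u)\le\Phi(\kappa\lambda^4L^*)$, which proves the theorem since $\kappa\lambda^4=1+O(\epsilon)$.

For $\tau\ge d$, the left side of (3) is zero. For $\tau<d\lambda^{-A}\le\epsilon/d$, we use $|W|\le d|S|$ to get

$$\sum_w(u_w-\tau)_+\le|S|\le\lambda^4|S|-\tau|W|\le\sum_w(\lambda^4L^*_w-\tau)_+ .$$

In the remaining case, $d\lambda^{-i}\le\tau<d\lambda^{-(i-1)}$ for some $i\in\{1,\dots,A\}$. Take $a$, $L$ and $C$ just before the capacity update that ends epoch $i$, and apply Lemma 6 with $M=\lambda^{(i-2)B}$.

If $u_w>\tau$, the final capacity of $w$ exceeds $d\lambda^{-i}$, so $w$ became fixed at the end of one of the first $i$ epochs. By (b), $a_w\le\lambda^{(i-1)B-B}=M$. This is (i).

If $a_w\le\lambda^pM$, then $a_w<\lambda^{iB}$, so (c) gives $\lambda^2L_w\ge C_w$. Moreover $C_w\ge u_w$ and $C_w\ge d\lambda^{-(i-1)}>\tau$. This is (ii). ◀

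## A Missing proof from Section 4

**Proof of Lemma 7.** Say that a quantity has *error* $\delta$ if it is within a factor $2^\delta$ of its value in the exact run. Sums and reciprocals of positive quantities do not increase the error, and each rounding adds at most $\rho$.

Suppose the capacities have error $2\rho$, as they do initially. Then the transmitted weights have error $(2p+1)\rho$, and the transmitted sums $Z_s$ have error $(2p+2)\rho$. After taking the $(p+1)$-st root, the new capacities again have error $2\rho$.

In the last step, each source divides the weights it receives by their sum, so the output is an allocation. Each $x_{s,w}$, and hence each load, has error $(4p+2)\rho=\epsilon$. Since $2^\epsilon\le\lambda$, the claim about loads follows.

In the exact run, if all capacities lie in $[1/d,d]$, then all $Z_s$ lie in $[d^{-p},d^{p+1}]$, and the new capacities lie in $[1/d,d]$ again. Every transmitted exponent therefore has absolute value $O(p\log d/\rho)$. This is polynomial in $\log n$ and $1/\epsilon$, so $O(\log\log n+\log(1/\epsilon))$ bits suffice. ◀
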